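# A short proof that DPOLS finds the causal parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee of Hoffmann (2021): as the number of environments grows, a DPOLS coefficient tends to zero almost surely exactly when its covariate is not a parent of the response. The proof consists of one substitution in causal order and one convexity inequality. It computes no variances and invokes no law of large numbers. It also gives an exponential error bound and applies to permuted data. With environments of unequal sizes, the original argument identifies two different estimators. We cover the estimator it analyses for all sizes, and the other under a growth condition that cannot simply be dropped.

## Contributions from others

The setting and DPOLS are due to Jonas Peters and Niklas Pfister, and the population identity in Proposition 3 is due to Pfister; see Hoffmann (2021). The exponential Markov inequality is the classical method of Chernoff (1952). Handling dependent summands by convexity of the exponential is an idea of Hoeffding (1963), developed by Janson (2004). Our contribution is to show that these tools replace the whole asymptotic part of the original proof, and to resolve the issue of unequal sizes.

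## 1 Introduction

Hidden variables can make a covariate look like a cause of a response when it is not. If every experiment is run twice, however, the two runs share the intervention and have independent hidden variables. The covariates of the first run can then serve as instruments for the second, which is what DPOLS (Double-Permuted OLS) does. Hoffmann (2021, Proposition 26) states that it recovers the parents of the response in the limit of many environments.

The method is related to split-sample and jackknife instrumental variables (Angrist and Krueger, 1995; Angrist et al., 1999). Schur et al. (2026) prove consistency of a related cross-fold estimator for unpaired data. Hansen and Lee (2019, Theorem 8) prove convergence in probability of two-stage least squares with clusters of unequal sizes.

The only proof we know of the almost sure statement for DPOLS is Hoffmann's. It identifies a population parameter (Propositions 22–24 there) and expands the variance of each environment's contribution. It then derives a strong law for non-identically distributed variables from the Khintchine–Kolmogorov theorem and Kronecker's lemma (Appendix B there).

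We instead use convexity to compare a whole environment with a single observation. After that, neither the size of the environment nor the dependence inside it needs any analysis. The complete proof is in Sections 3.1 and 3.2.

## 2 Causal models

### 2.1 W-bridged SCMs

Consider the structural causal model (SCM)

$$
H:=N_H,\qquad X:=A\begin{pmatrix}H\\X\\Y\end{pmatrix}+N_X+W,\qquad Y:=\beta^tX+\gamma^tH+N_Y, \tag{1}
$$

with hidden variables $H$, covariates $X\in\mathbb R^d$, response $Y$, and mean shift $W$. Its graph is acyclic, and $Y$ may have descendants among the covariates. The covariate $X_j$ is a parent of $Y$ exactly when $\beta_j\ne0$.

As in Hoffmann (2021), the noise $N=(N_H,N_X,N_Y)$ is centred Gaussian. We work in the *alltargets* setting, where $W\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2>0$.

Let $(\widetilde H,\widetilde X,\widetilde Y)$ solve (1) with the same $W$ and a copy $\widetilde N$ of $N$, where $W,N,\widetilde N$ are jointly independent. The two systems together form the *$W$-bridged SCM*.

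**Definition 1** (Truly separate data). Environment $k\in\{1,\dots,K\}$ has one copy $W^k$ of $W$ and a nonrandom number $n_k\ge1$ of repetitions. Repetition $i$ has its own copies $N^{k,i},\widetilde N^{k,i}$ of the noise. All these shifts and noise vectors are jointly independent. Solving the $W$-bridged SCM in repetition $i$ gives the *row* $(X^{k,i},\widetilde X^{k,i},\widetilde Y^{k,i})$.

We need only the following property of the data.

> **(R)** Each row is distributed as $(X,\widetilde X,\widetilde Y)$, and the $K$ environments are jointly independent.

### 2.2 DPOLS

**Definition 2.** For nonrandom weights $0<w_k\le1/n_k$, put

$$
m:=\sum_{k=1}^K n_kw_k,\qquad
\hat\beta^w:=\Big(\sum_{k,i}w_kX^{k,i}(\widetilde X^{k,i})^t\Big)^{-1}\sum_{k,i}w_kX^{k,i}\widetilde Y^{k,i}.
$$

If the inverse does not exist, we count the error $\|\hat\beta^w-\beta\|$ as infinite. Sizes and weights may depend on $K$.

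Two choices of weights matter. Below, bold letters denote the stacked observations.

- *Averaged DPOLS* has $w_k=1/n_k$, so $m=K$.
- *Pooled DPOLS* is $(\mathbf X^t\widetilde{\mathbf X})^{-1}\mathbf X^t\widetilde{\mathbf Y}$. It has $w_k=1/\max_\ell n_\ell$, so $m=\sum_kn_k/\max_kn_k$.

Hoffmann (2021) defines the pooled estimator and proves convergence of the averaged one. The link is Eq. (4) there, which is written for OLS and reused for DPOLS. That identity holds when all $n_k$ are equal, but not in general. The weights let us treat both estimators at once.

## 3 Causal discovery from interventional data

### 3.1 Population case

Let $Z:=X\,(\widetilde X^t\ \ \widetilde Y)$, a $d\times(d+1)$ matrix.

**Proposition 3.** *There is an invertible matrix $\Sigma$ such that $EZ=(\Sigma\ \ \Sigma\beta)$.*

*Proof.* Substituting into (1) in causal order gives

$$
X=MW+U,\qquad \widetilde X=MW+\widetilde U,\qquad \widetilde Y=\beta^tMW+\widetilde V,
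$$

where $U$ is linear in $N$, and $\widetilde U,\widetilde V$ are linear in $\widetilde N$. The shift $W_j$ enters $X_j$ with coefficient 1 and enters no earlier covariate. In causal order, $M$ is therefore triangular with unit diagonal, and so it is invertible. Since $W,N,\widetilde N$ are independent and centred, only the terms quadratic in $W$ contribute to $EZ$. The claim follows with $\Sigma=\sigma^2MM^t$. ∎

### 3.2 Finite data case: truly separate data

**Proposition 4.** *Let $T$ be a real function of $(X,\widetilde X,\widetilde Y)$ with $ET<0$ and $Ee^{r|T|}<\infty$ for some $r>0$. Write $T^{k,i}$ for its value on row $(k,i)$. There is a $c>0$, depending only on the distribution of $T$, such that under* (R)

$$
P\Big(\sum_{k,i}w_kT^{k,i}\ge0\Big)\le e^{-cm}.
$$

*Proof.* At $s=0$, the function $s\mapsto Ee^{sT}$ has value 1 and, by dominated convergence, derivative $ET<0$. So $Ee^{sT}=1-c$ for some $s,c>0$.

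Apply convexity of the exponential with weight $w_k$ on each of $sT^{k,1},\dots,sT^{k,n_k}$ and the remaining weight $1-n_kw_k$ on $0$:

$$
E\exp\Big(s\sum_iw_kT^{k,i}\Big)\le(1-n_kw_k)+n_kw_k(1-c)\le e^{-cn_kw_k}.
$$

Multiplying over the independent environments gives $E\exp(s\sum_{k,i}w_kT^{k,i})\le e^{-cm}$. Markov's inequality finishes the proof. ∎

We can now prove the main result.

**Theorem 5.** *Assume* (R). *For every $\varepsilon>0$ there is a $c>0$, depending only on $\varepsilon$ and the SCM, such that*

$$
P\big(\|\hat\beta^w-\beta\|\ge\varepsilon\big)\le2d(d+1)\,e^{-cm}. \tag{2}
$$

*If $m/\log K\to\infty$ as $K\to\infty$, then $\hat\beta^w\to\beta$ almost surely, and hence*

$$
\hat\beta^w_j\overset{\text{a.s.}}{\longrightarrow}0\quad\text{if and only if}\quad X_j\text{ is not a parent of }Y.
$$

*Proof.* Let $Z^{k,i}$ be the value of $Z$ on row $(k,i)$, and put $\bar Z:=m^{-1}\sum_{k,i}w_kZ^{k,i}$. The estimator is the image of $\bar Z$ under the map $(G\ \ g)\mapsto G^{-1}g$. By Proposition 3, this map is defined and continuous near $EZ$ and sends $EZ$ to $\beta$.

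So there is a $\delta>0$ such that an error of at least $\varepsilon$ forces $|(\bar Z-EZ)_{ab}|\ge\delta$ for some entry $(a,b)$. This means that $\sum_{k,i}w_kT^{k,i}\ge0$ for one of the $2d(d+1)$ variables

$$
T=\pm(Z-EZ)_{ab}-\delta .
$$

Each of them has mean $-\delta$. Each also has an exponential moment, because $Z_{ab}$ is a product $\xi\eta$ of Gaussian variables and $e^{r|\xi\eta|}\le e^{r\xi^2}+e^{r\eta^2}$ is integrable for small $r>0$. Proposition 4 and a union bound give (2).

If $m/\log K\to\infty$, the bound (2) is summable in $K$. The first Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$, gives $\hat\beta^w\to\beta$ almost surely. ∎

For averaged DPOLS we have $m=K$, so the conclusion holds for **arbitrary** sizes $n_k$. This is the full statement established by the proof of Hoffmann (2021, Proposition 26).

For pooled DPOLS, the conclusion holds whenever

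$$
\frac{\max_{k\le K}n_k}{n_1+\dots+n_K}=o\Big(\frac1{\log K}\Big). \tag{3}
$$

This includes equal sizes, the case in which the original argument applies to the pooled estimator. It also includes all bounded sizes, and $n_k=\lceil k^\alpha\rceil$ for every $\alpha>0$. Appendix A shows that the statement for pooled DPOLS is false if the sizes are unrestricted.

### 3.3 Permuted separate data

With only one set of experiments, one can choose permutations $\pi_k$ of $\{1,\dots,n_k\}$ and use the rows

$$
\big(X^{k,i},\,X^{k,\pi_k(i)},\,Y^{k,\pi_k(i)}\big).
$$

Hoffmann (2021, Section 5) leaves guarantees for such data to future work. We obtain one by never pairing an observation with itself, as in the jackknife of Angrist et al. (1999). A cyclic shift achieves this whenever $n_k\ge2$.

**Proposition 6.** *If the $\pi_k$ are nonrandom and have no fixed points, then the conclusions of Theorem 5 hold for the permuted rows.*

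*Proof.* Repetitions $i$ and $\pi_k(i)\ne i$ share $W^k$ and have independent noise. The environments remain independent, so (R) holds. ∎

## 4 Discussion

The proof uses three facts about the model. Acyclicity makes $M$ invertible, independence of the two runs removes the noise from $EZ$, and independence of the environments lets us multiply the convexity bounds. We never need the joint distribution of two rows from the same environment. This is why unequal sizes and permuted data cost no extra work.

The original proof could be abbreviated by quoting Kolmogorov's strong law for non-identically distributed variables. That would move the maximal inequality and Kronecker's lemma into the citation, whereas the argument above needs neither. It does use the Gaussian assumption of the theorem, once, to obtain an exponential moment. For extensions to noise with only four moments, the variance method remains the appropriate tool.

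## Appendix A Pooled DPOLS with unrestricted sizes

This appendix is not used in the proof of Theorem 5. It shows why that theorem needs some restriction on the sizes in the pooled case.

**Example 7.** Let $d=2$ and $\sigma=1$, let $A,\beta,\gamma$ be zero, and let $N$ be standard Gaussian. Then $Y$ has no parents, and $E\|X\|^2=E\|\widetilde X\|^2=4$. Take $n_k=2^{2^k}$ and write $n=n_K$, so that $\sum_{k<K}n_k\le2\sqrt n$. The pooled estimator $\hat\beta$ exists almost surely, since $(\mathbf X,\widetilde{\mathbf X})$ has a density.

Let $u$ be $W^K/\|W^K\|$ rotated by a right angle, and put $a:=\mathbf Xu$. Multiplying $\mathbf X^t\widetilde{\mathbf X}\hat\beta=\mathbf X^t\widetilde{\mathbf Y}$ by $u^t$ and using Cauchy–Schwarz gives

$$
|a^t\widetilde{\mathbf Y}|\le\|\widetilde{\mathbf X}^ta\|\,\|\hat\beta\|. \tag{4}
$$

Since $u^tW^K=0$, the last $n$ entries of $a$ are $u^tN_X^{K,i}$. Conditionally on all shifts and on $\widetilde{\mathbf X}$, they are independent standard Gaussians.

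For the left side of (4), Chebyshev's inequality applied to these entries gives $P(\|a\|^2\ge n/4)\to1$. The vector $\widetilde{\mathbf Y}$ is standard Gaussian and independent of $a$, so $\xi:=a^t\widetilde{\mathbf Y}/\|a\|$ is standard Gaussian. As $P(|\xi|\ge1)>0.3$, we have for large $K$

$$
P\big(|a^t\widetilde{\mathbf Y}|\ge\sqrt n/2\big)\ge0.3.
$$

For the right side, each row with $k<K$ contributes to $\widetilde{\mathbf X}^ta$ a vector of expected norm at most $E(\|X\|\|\widetilde X\|)\le4$. The last environment contributes a vector of expected squared norm $4n$, since the cross terms have mean zero. Thus $E\|\widetilde{\mathbf X}^ta\|\le8\sqrt n+2\sqrt n$, and Markov's inequality gives

$$
P\big(\|\widetilde{\mathbf X}^ta\|>100\sqrt n\big)\le0.1.
$$

By (4), $P(\|\hat\beta\|\ge1/200)\ge0.2$ for all large $K$. So the coefficient of at least one non-parent fails to tend to zero, even in probability.

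## Appendix B The strong common cause principle

Substitution in causal order also proves the result that motivates DPOLS (Hoffmann, 2021, Proposition 20), without d-separation or the Markov properties. We use the standard observation that a variable is a function of its own noise and that of its ancestors.

In this appendix the acyclic assignments need not be linear, and the noise need not be Gaussian. We assume that $W_\ell$ enters only the assignments of $X_\ell$ and $\widetilde X_\ell$, and that $W_1,\dots,W_d,N,\widetilde N$ are jointly independent.

**Proposition 8.** *Let $Q\in\{X_1,\dots,X_d,Y\}$ be different from $X_i$, and suppose that $X_i$ and $\widetilde Q$ are dependent. Then at least one of the following holds:*

*(a) Some covariate is an ancestor of both $X_i$ and $Q$.*

*(b) $X_i$ is an ancestor of $Q$.*

*(c) $Q$ is a covariate and an ancestor of $X_i$.*

*Proof.* Let $S(Q)$ be the set of $\ell$ such that $X_\ell$ is $Q$ or an ancestor of $Q$. By substitution, $X_i$ is a function of $(N,W_{S(X_i)})$, and $\widetilde Q$ is a function of $(\widetilde N,W_{S(Q)})$. Dependence therefore requires some $\ell\in S(X_i)\cap S(Q)$. If $\ell=i$ we get (b), if $X_\ell=Q$ we get (c), and otherwise we get (a). ∎
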